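# Trading Neurons for Weight Precision in Branching Programs and Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

He and Papakonstantinou (2024) showed that high-precision weights let a ReLU network compute any boolean function of $n$ variables with $O(2^{n/2})$ edges. Their network stores the truth table, takes exponential time to build, and gains nothing on functions that have small programs. We show that precision also compresses programs, with polynomial-time preprocessing. Our networks have fan-in two and are exact on all boolean inputs.

(1) Every deterministic branching program with $s\ge n^5$ nodes has a network with $p$-bit weights and $\tilde O(s/p)$ edges, for each $1\le p\le (s/n^5)^{1/7}$. The largest $p$ gives $\tilde O(n^{5/7}s^{6/7})$ edges. The preprocessing is randomized.

(2) Every formula over the full binary basis with $s\ge n$ leaves has such a network for each $1\le p\le (s/n)^{1/3}$. The largest $p$ gives $\tilde O(n^{1/3}s^{2/3})$ edges. The preprocessing is deterministic.

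(3) For $s\le 2^n$, the size $s/p$ is optimal in the worst case up to polylogarithmic factors. This determines the rate at which precision replaces neurons throughout the two ranges of $p$. We do not know whether the ranges can be extended.

## 1. Introduction

He & Papakonstantinou (2024) study three resources of a ReLU network: its size, the precision of its weights, and the time spent generating it. With exponential preprocessing time, they reduce the size needed for an arbitrary boolean function from about $2^n/n$ to $O(2^{n/2})$. They also prove that networks generated in polynomial time decide exactly the languages in P. They read this as saying that efficient preprocessing cannot use precision to reduce the neuron count non-trivially.

An equality of complexity classes ignores polynomial factors, however, and the step from $2^n$ to $2^{n/2}$ is itself polynomial. So we ask whether precision gives a polynomial saving on a function that is presented as a *program*.

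For tables, the situation is well understood. Bounds of order $2^{n/2}$ for circuits with real constants appear in (Turán & Vatan, 1997; Vegner & Gashkov, 2012). The work closest to ours is (Vardi et al., 2022), which builds on bit extraction (Bartlett et al., 1998). It memorizes $N$ separated points with $\tilde O(N/p)$ weights of $\tilde O(p)$ bits, for $p\le\sqrt N$, and shows that this is optimal. Savings in gate count are also known for particular functions in sigmoid networks of unbounded fan-in, such as selection (Koiran, 1996) and inner product (Li et al., 2026).

The table method works because each input needs only one stored entry. A program may need every one of its instructions on every input, and extracting all of them from the weights costs as much as wiring up the program directly. We therefore execute instructions while they are still packed. Throughout, $n$ is the number of variables and $\tilde O$ hides factors polylogarithmic in $s$.

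**Theorem 1 (informal).** *Let $1\le p\le (s/n)^{1/3}$. Every formula with $s$ leaves and arbitrary binary gates can be turned, in polynomial time, into a ReLU network with $p$-bit weights and $\tilde O(s/p)$ edges.*

The saving is polynomial as soon as $s\ge n^{1+\varepsilon}$. The proof cuts the formula into small pieces that interact through few wires. The graph of a branching program may be an expander and have no such decomposition. The same rate can still be achieved, in a smaller range.

**Theorem 2 (informal).** *Let $1\le p\le (s/n^5)^{1/7}$. Every deterministic branching program with $s$ nodes can be turned, in randomized polynomial time, into a ReLU network with $p$-bit weights and $\tilde O(s/p)$ edges.*

There is no assumption on width, layering, variable order, or the number of times a variable is read. A standard counting argument shows that the rate in both theorems is the best possible.

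**Theorem 3 (informal).** *For $s\le 2^n$, some function with a formula and a branching program of size at most $s$ needs $\Omega(s/(p+\log s))$ edges in every ReLU network with $p$-bit weights.*

We close with two remarks.

First, take $s=n^c$ with $c>1$. By Theorems 1 and 3, there are formulas on which a polynomial-time algorithm produces a network with polynomially fewer edges than every equivalent network of polylogarithmic precision, however that network was found. The characterization of P by He and Papakonstantinou is unaffected, but their reading of it fails at the scale of polynomial factors.

Second, our results concern network size. The networks are deep and their neurons hold long integers, so we claim no gain in the bit cost of evaluation.

Sections 2 and 3 contain definitions and gadgets. Section 4 gives our main tool, which evaluates many small programs at once. Sections 5, 6 and 7 prove the three theorems.

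## 2. Definitions and Notation

We write $\sigma(y)=\max(y,0)$, and $[P]$ for the truth value of a predicate $P$. Logarithms have base 2, and $p$ is always a positive integer.

### 2.1. ReLU Networks and Other Models

We use the model of He & Papakonstantinou (2024). A *ReLU network* is an edge-weighted directed acyclic graph whose sources are input bits or the constants $0,1$. Every other vertex is a neuron, and applies $\sigma$ to the weighted sum of its predecessors. A quantity is *computed* if some vertex takes that value on every input in $\{0,1\}^n$.

A *formula* is a binary tree with literals or constants at its leaves and arbitrary functions $\{0,1\}^2\to\{0,1\}$ at its gates. Its size is its number of leaves.

A *branching program* is a directed acyclic graph with an initial node, an accepting sink and a rejecting sink. Each non-sink node $u$ reads a variable $x_{v(u)}$ and passes control to $\delta_0(u)$ or $\delta_1(u)$ according to its value. The size is the number of non-sink nodes.

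An *algebraic branching program* (ABP) is a directed acyclic multigraph with a start vertex of in-degree zero and a list of output vertices. The label of an edge is a function of one input bit, with values in $\frac12\mathbb Z$. The value of a vertex is the sum, over all paths from the start to that vertex, of the product of the labels on the path.

### 2.2. Network Size

The *size* of a network is its number of edges.

**Definition 2.1.** A *$p$-bit network* is a ReLU network of fan-in at most two whose weights are integers of absolute value at most $2^p$.

In such a network, the size and the neuron count differ by at most a factor of two. The precision size of He and Papakonstantinou, which is the total bit length of the weights, is at most $p+2$ times the size. The networks in Theorems 1 and 2 thus have precision size $\tilde O(s)$ for every admissible $p$.

## 3. Gadgets for ReLU Networks

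Our neurons will hold numbers with far more than $p$ bits. This section shows how to switch and decode such numbers using only small weights.

**Fact 3.1.** *In a $p$-bit network:*

1. *A binary boolean gate, a sum $y+z$, and a distance $|y-z|$ each cost $O(1)$ edges.*
2. *Multiplication by a fixed integer $0\le c<2^{pd}$ costs $O(d)$ edges, for $d\ge1$.*
3. *The binary digits of an integer $0\le y<2^\ell$ cost $O(\ell^2)$ edges.*

*Proof.* For (1), use $\neg a=\sigma(1-a)$, $a\wedge b=\sigma(a-\neg b)$ and $|y-z|=\sigma(y-z)+\sigma(z-y)$. For (2), apply Horner's rule to the digits of $c$ in base $2^p$. For (3), extract and subtract the digits from the top, using $[y\ge 2^j]=\sigma(1-\sigma(2^j-y))$ and (2). □

The next gadget uses a base-four encoding, as in (Siegelmann & Sontag, 1992).

**Lemma 3.2.** *Let $z_1,\dots,z_h$ be bits. Given $S>0$ and $X=S\sum_{j=1}^h4^{1-j}z_j$, a 1-bit network of size $O(h)$ computes all the numbers $Sz_j$ and $S(1-z_j)$.*

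*Proof.* If $z_1=0$ then $3X-S<0$, and if $z_1=1$ then $3X-S\ge2S$. Hence
$$S(1-z_1)=\sigma\big(S-\sigma(3X-S)\big).$$
Subtracting this from $S$ gives $Sz_1$. Continue with $4(X-Sz_1)$ in place of $X$. □

**Lemma 3.3.** *Let $z_1,\dots,z_h$ be computed bits and $B$ a positive integer. After a one-time cost of $O(h+B)$ edges in a 1-bit network, each product $z_jy$ or $(1-z_j)y$ with $0\le y\le2^B$ costs one neuron.*

*Proof.* Compute $S=2^B4^{h-1}$ and $X=2^B\sum_j4^{h-j}z_j$ by Horner's rule and doubling, and apply Lemma 3.2. Then $z_jy=\sigma(y-S(1-z_j))$ and $(1-z_j)y=\sigma(y-Sz_j)$. □

The last gadget combines repeated folding (Telgarsky, 2016) with a remainder tree (Borodin & Moenck, 1974).

**Lemma 3.4.** *Fix primes $q_1,\dots,q_m<2^\ell$. Let $0\le Z\le2^B$ be a computed integer whose residues $r_i=Z\bmod q_i$ always satisfy $r_i\le q_i/2$. A 1-bit network of size $O(B+m\ell\log 2m)$ computes $r_1,\dots,r_m$ from $Z$.*

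*Proof.* Let $D$ be a fixed positive integer and let $0\le y\le2^kD$. Apply
$$y\leftarrow|y-2^jD|\qquad\text{for }j=k-1,\dots,0.$$
Step $j$ maps $[0,2^{j+1}D]$ into $[0,2^jD]$. The result therefore lies in $[0,D]$, and it is congruent to the original value modulo $D$ up to sign. Including the generation of the constants $2^jD$, this costs $O(k+\log D)$ edges.

Place the primes at the leaves of a balanced binary tree, and label each vertex with the product of the primes below it. Reduce $Z$ by the label of the root, with $k=B$. Then reduce the result at each vertex by the labels of its children, with $k=\lceil\log D\rceil$ for the parent's label $D$. Each level costs $O(m\ell)$ edges.

At leaf $i$ we obtain $y\in\{r_i,q_i-r_i\}$. Finally, $r_i=\min(y,q_i-y)=\sigma(y-\sigma(2y-q_i))$. □

## 4. Many Small Programs Can Share One Network

**Theorem 4.1.** *Suppose we are given $m$ ABPs on the same $n$ variables, each with at most $E$ edges and with $t$ outputs, where $1\le t\le E$. Suppose that on every boolean input all output values are integers in $[0,H]$, where $H\ge1$. For every $p$, a $p$-bit network of size*
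$$\tilde O\left(\frac{mE}{p}+t\,(m+npE)\right)$$
*computes all $mt$ output values. Here $\tilde O$ hides factors polylogarithmic in $m+E+H$. The network is constructed in time polynomial in $n$, $p$, $H$ and the length of the given ABPs.*

**Overview of the algorithm.** Each program gets its own prime. A group of $np$ programs is run on integers whose residues are the values in the individual programs. Such packing is familiar from homomorphic encryption (Cheon et al., 2013), and Williams (2016) uses a polynomial analogue to verify batches of evaluations.

We cannot afford to reduce the integers along the way, so they grow to $\tilde O(npE)$ bits. Decoding every group separately would cost $\tilde O(mE)$ edges and cancel the gain. But different groups use different primes. Their results can thus be merged into one integer of $\tilde O(m+npE)$ bits, and we pay for the growth only once per output position.

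We first put all programs on the same graph, using a simple version of the universal graphs of Valiant (1976). We rely on permutation networks (Beneš, 1964; Waksman, 1968). For each power of two $N$, there is a directed acyclic graph with $N$ sources, $N$ sinks and $O(N\log 2N)$ edges in which every partial matching of sources to sinks is realized by vertex-disjoint paths. The graph and the paths can be found in polynomial time.

**Lemma 4.2.** *For $1\le t\le E$, there is a directed acyclic multigraph $G$ with $O(E\log^2 2E)$ edges, a start vertex of in-degree zero, and $t$ output vertices different from the start, with the following property. Every ABP with at most $E$ edges and $t$ outputs can be converted in polynomial time into a labeling of $G$ with the same output values.*

*Proof.* Attach a fresh sink to each output of the ABP by an edge labeled 1, and use these sinks as the outputs. Delete isolated vertices other than the start. Reduce all in-degrees and out-degrees to at most two by inserting binary trees of edges labeled 1. There are now at most $N$ vertices, where $N=O(E)$ is a power of two that depends only on $E$. Number them topologically, with the start first.

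The graph $G$ has terminals $1,\dots,N$, and terminal 1 is its start. For each dyadic interval of at least two terminals, add two permutation networks from its left half to its right half. Add one more from all terminals to $N$ new vertices, and let the first $t$ of these be the outputs. This graph is acyclic and has the stated size.

A bipartite multigraph of maximum degree two has a proper edge coloring with two colors. So the edges of the ABP split into two classes, each with distinct tails and distinct heads. Route each edge $(i,j)$ through the network for its class at the smallest dyadic interval containing $i$ and $j$. Put its label on the first edge of the route, and label the rest of the route 1. Route the outputs through the last network with labels 1. Label all unused edges 0.

The routes are internally disjoint and have no terminals in their interiors, so the output values are preserved. □

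*Proof of Theorem 4.1.* By Lemma 4.2, assume that all programs are labelings of $G$, which has $E'=\tilde O(E)$ edges. Constant labels are regarded as functions of $x_1$.

Let $q_1,\dots,q_m$ be the first $m$ primes greater than $2H$, and let $Q$ be their product. They are odd, and by Chebyshev's bound they are less than $2^\ell$ for some $\ell=O(\log(m+H))$. Split the programs into $\lceil m/(np)\rceil$ groups of at most $np$ programs. For a group $I$, put $M_I=\prod_{i\in I}q_i$.

For $i\in I$, regard the labels of program $i$ as elements of $\mathbb F_{q_i}$. Multiply the labels of the edges leaving the start by $(Q/M_I)^{-1}\in\mathbb F_{q_i}$. Write $\lambda_{i,e}$ for the resulting label of edge $e$. The network follows Algorithm 1, whose multipliers $\mu_{I,e}$ we define next.

> **Algorithm 1** Evaluating $m$ programs together
>
> **for** each group $I$ **do**
> &emsp; $y_{I,\mathrm{start}}:=1$
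> &emsp; **for** each other vertex $w$ of $G$, in topological order, **do**
> &emsp;&emsp; $y_{I,w}:=\sum_{e=(v,w)}\mu_{I,e}(x)\,y_{I,v}$
>
> **for** each output vertex $w$ **do**
> &emsp; $Z_w:=\sum_I(Q/M_I)\,y_{I,w}$
> &emsp; output $Z_w\bmod q_i$ for $i=1,\dots,m$

*The multipliers.* Fix $I$ and $e$. Partition $I$ into chunks $C_1,\dots,C_h$ of at most $p$ programs, so that all programs in $C_j$ read the same variable $x_{v_j}$ on $e$. This is possible with $h\le n+|I|/p\le2n$. Put $D_j=\prod_{i\in C_j}q_i<2^{p\ell}$.

For $c\in\{0,1\}$, the Chinese remainder theorem gives an integer $0\le a_j(c)<D_j$ with
$$(M_I/D_j)\,a_j(c)\equiv\lambda_{i,e}(c)\pmod{q_i}\qquad\text{for all }i\in C_j.$$
Define
$$\mu_{I,e}(x)=\sum_{j=1}^h(M_I/D_j)\,a_j(x_{v_j}).$$
If $i\in C_j$, then $q_i$ divides all summands except the $j$-th. So $\mu_{I,e}(x)$ is congruent modulo $q_i$ to the value of $\lambda_{i,e}$ on $x$. Also $0\le\mu_{I,e}(x)<2nM_I$.

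*Correctness.* Let $i\in I$ and let $w$ be an output. Every path from the start to $w$ contains exactly one rescaled edge. Hence $(Q/M_I)y_{I,w}$ is congruent modulo $q_i$ to the value of program $i$ at $w$. All other summands of $Z_w$ are divisible by $q_i$. That value is an integer in $[0,q_i/2)$, so it equals $Z_w\bmod q_i$.

*Lengths of the numbers.* A path from the start is determined by its set of edges, so
$$0\le y_{I,w}\le\prod_e\big(1+\mu_{I,e}(x)\big)\le(2nM_I)^{E'}$$
at every vertex $w$. We have $\log M_I\le np\ell$ and $\log Q\le m\ell$. Thus all numbers $M_Iy_{I,w}$ and $Z_w$ are at most $2^B$ for some
$$B=O\big(\ell(m+npE')\big).$$
Apply Lemma 3.3 once, to $x_1,\dots,x_n$ and this $B$.

*Cost of the first loop.* To multiply $y=y_{I,v}$ by $\mu_{I,e}(x)$, set $P_0=y$ and $A_0=0$, and compute
$$P_j=D_jP_{j-1},\qquad A_j=D_jA_{j-1}+a_j(0)(1-x_{v_j})P_{j-1}+a_j(1)\,x_{v_j}P_{j-1}.$$
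By induction,
$$A_j=y\sum_{k\le j}a_k(x_{v_k})\,\frac{D_1\cdots D_j}{D_k},$$
so $A_h=\mu_{I,e}(x)y$. Every $P_j$ is at most $2^B$, and every constant in the recurrence is less than $2^{p\ell}$. By Fact 3.1 and Lemma 3.3, each step costs $O(\ell)$ edges. The whole loop costs
$$O\big(\lceil m/(np)\rceil\cdot E'\cdot n\ell\big)=\tilde O(mE/p+nE).$$

*Cost of the second loop.* For an output $w$, combine the pairs $(y_{I,w},M_I)$ along a balanced binary tree by the rule
$$(y,M),\ (y',M')\ \longmapsto\ (M'y+My',\ MM').$$
The root is $(Z_w,Q)$. The second coordinates are constants, so each level costs $O(m\ell)$ edges by Fact 3.1. Lemma 3.4 then recovers the residues with $O(B+m\ell\log2m)$ edges. The loop costs $\tilde O(t(m+npE))$ in total.

The primes and the constants are found in polynomial time by sieving and Euclid's algorithm. □

## 5. Precision Shrinks Every Formula of Polynomially Superlinear Size

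**Theorem 5.1 (restatement of Theorem 1).** *Let $n,p\le s$. Given a formula of size $s$ on $n$ variables, a deterministic polynomial-time algorithm outputs an equivalent $p$-bit network of size $\tilde O(s/p+np^2)$. For $p\le(s/n)^{1/3}$, this is $\tilde O(s/p)$.*

We adapt the usual translation of arithmetic formulas into ABPs (Valiant, 1979).

**Lemma 5.2.** *A formula with $k$ leaves can be converted in polynomial time into an ABP with $O(k)$ edges and the same value.*

*Proof.* On bits $y,z$, any gate equals $a+by+cz+dyz$ with integer coefficients and $d\in\{0,\pm1,\pm2\}$. If $d=0$, this expression uses each of $y,z$ once. Otherwise, so does the equal expression
$$(dy+c)\Big(z+\frac bd\Big)+\Big(a-\frac{bc}d\Big).$$
We obtain an arithmetic formula of size $O(k)$ with constants in $\frac12\mathbb Z$. Replace its leaves by single edges, its sums by parallel composition, and its products by series composition. □

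*Proof of Theorem 5.1.* If $p=s$, simulate the formula gate by gate. Otherwise we use a standard tree decomposition, in the spirit of (Brent, 1974).

Call a vertex *heavy* if it has more than $p$ leaves below it, and *light* otherwise. Heavy vertices with no heavy child have disjoint subtrees. So there are fewer than $s/p$ of them, and each is the root of a formula with at most $2p$ leaves. There are still fewer heavy vertices with two heavy children.

The remaining heavy vertices form fewer than $2s/p$ maximal paths, each directly above a vertex of one of these two kinds. Each vertex on such a path has one light child. Cut each path into segments, closing a segment as soon as its light subtrees contain at least $p$ leaves in total. Every segment then carries fewer than $2p$ leaves, and all but the last on each path carry at least $p$. There are at most $3s/p$ segments.

A segment with its light subtrees is a formula in $x$ and one more bit, namely the value of the heavy vertex below it. Substitute 0 and 1 for this bit. Together with the lowest heavy subtrees, this gives $m\le7s/p$ formulas in $x$ alone, each with at most $2p$ leaves.

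Apply Lemma 5.2 and Theorem 4.1 with $E=O(p)$ and $t=H=1$. This computes all $m$ values with $\tilde O(s/p+np^2)$ edges. To finish, use one two-way multiplexer per segment and one gate per vertex with two heavy children. These cost $O(s/p)$ further edges. □

## 6. Precision Shrinks Every Sufficiently Large Branching Program

**Theorem 6.1 (restatement of Theorem 2).** *Let $n,p\le s$. Given a branching program of size $s$ on $n$ variables, a randomized polynomial-time algorithm outputs a $p$-bit network of size $\tilde O(s/p+n^5p^6)$. With probability at least $1-2^{-n}$, the network agrees with the program on all inputs. For $p\le(s/n^5)^{1/7}$, the size is $\tilde O(s/p)$.*

**Overview of the algorithm.** We cut the program into blocks. The computation may enter a block at any node, and we cannot afford to compute an exit from the block for every node. We do so only for a random $1/p$ fraction of the nodes, called *landmarks*. Long paths meet a random sample quickly, as in the shortcutting method of Ullman & Yannakakis (1991). The few steps taken before the first landmark are simulated by table lookup. These lookups move only forward through the block, which lets us share their cost by an oblivious simulation in the style of Pippenger & Fischer (1979).

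*Proof.* Let $r$ be the least power of two with $r\ge p(2n+\log s)$, and put
$$b=rp^2n=\tilde O(p^3n^2).$$
Discard nodes that are unreachable in the graph, and number the rest topologically, so that the initial node is 1. Append fewer than $b$ unreachable nodes to make the number $s'$ of non-sink nodes a multiple of $b$. Number the sinks $s'+1$ and $s'+2$. Cut $1,\dots,s'$ into *blocks* of $b$ consecutive nodes, and cut each block into $r$ *pages* of $p^2n$ consecutive nodes.

*Step 1: choosing landmarks.* In each block, draw $b/p$ landmarks uniformly and independently. A fixed set of $r$ nodes of the block is missed with probability
$$(1-r/b)^{b/p}\le e^{-r/p}\le2^{-2n}/s.$$
There are $2^n$ inputs and at most $s$ blocks. So the following holds with probability at least $1-2^{-n}$.

> (∗) On every input, if the computation path has at least $r$ nodes in a block, then one of the first $r$ of them is a landmark.

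We assume (∗) from now on. No other randomness is used.

*Step 2: computing exits.* Let $\mathrm{exit}(u)$ be the number of the first node outside the block of $u$ that is reached from $u$ on input $x$.

For each block, form an ABP whose vertices are the nodes of the block and a new start vertex. For each node $u$ and each $c\in\{0,1\}$, add one edge:

- if $\delta_c(u)$ is in the block, an edge from $\delta_c(u)$ to $u$ labeled $[x_{v(u)}=c]$;
- otherwise, an edge from the start to $u$ labeled $\delta_c(u)\cdot[x_{v(u)}=c]$.

By downward induction on $u$, the value at $u$ is $\mathrm{exit}(u)$. Take the landmarks as outputs, and apply Theorem 4.1 with $m=s'/b$, $E=2b$, $t=b/p$ and $H=s'+2$. With Fact 3.1, this gives the exits of all landmarks in binary, at a cost of
$$\tilde O(s'/p+nb^2)=\tilde O(s/p+n^5p^6)$$
edges.

*Step 3: following the computation path.* The network now runs Algorithm 2, holding $u$ and $c$ in binary.

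> **Algorithm 2** Following a branching program
>
> $u:=1$
> **for** each block, in order, **do**
> &emsp; $c:=1$
> &emsp; **repeat** $2r$ times (each iteration is a *move*)
> &emsp;&emsp; **if** $c>r$, or $u$ is not on page $c$ of the block, **then** $c:=c+1$
> &emsp;&emsp; **else if** $u$ is not a landmark **then** $u:=\delta_{x_{v(u)}}(u)$
> &emsp; **if** $u$ is a landmark of the block **then** $u:=\mathrm{exit}(u)$
>
> output $[u\text{ is the accepting sink}]$

We claim that after a block is processed, $u$ is the first node of the computation path beyond that block. If $u$ is already beyond the block, it does not change. Otherwise, by induction, $u$ starts at the first node of the path in the block.

As long as $u$ is a non-landmark node of the block, $c$ never passes the page of $u$. During this time, each move either advances the page or takes one step of the program. There are at most $r-1$ moves of the first kind, and by (∗) at most $r-1$ of the second. So within $2r$ moves, $u$ reaches a landmark or leaves the block, and the remaining moves do not change it. The last line of the loop then establishes the claim. Hence the output is correct.

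That last line is a boolean circuit of size $\tilde O(b/p)$. It remains to implement the $2r$ moves of a block within the same bound.

*Step 4: implementing the moves.* The record of a node consists of its variable, its two successors and a landmark flag. It has $O(\log s)$ bits. Cut the records of a page into $O(pn\log s)$ strings of $p$ bits, and store each string $z_1\cdots z_p$ as the *word* $\sum_j4^{p-j}z_j<4^p$. A word is generated from the constant 1 with $O(1)$ edges. Pages numbered above $r$ consist of zeros.

For $T$ a power of two, we build a subnetwork $R_T$ that performs $T$ moves. It receives the state $(u,c)$ and the words of pages $c,\dots,c+T-1$. These are the only pages that the next $T$ moves can read.

The subnetwork $R_1$ needs $O(\log s)$ bits of its page, at positions determined by $u$. To fetch one, a boolean circuit produces the indicator vector of the word containing it. We multiply the words by these indicators using Lemma 3.3, and add the results. We unpack the selected word using Lemma 3.2 with $S=4^{p-1}$, recover its bits as $z_j=\sigma(1-S(1-z_j))$, and select the required one. A boolean circuit of size $\tilde O(n)$ then reads $x_{v(u)}$ and updates the state, ignoring the record if $u$ is not on the page. Thus $R_1$ has size $\tilde O(pn)$.

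To build $R_{2T}$, run $R_T$ on the first $T$ pages. This increases $c$ by some $0\le d\le T$. Shift the array of $2T$ pages by $d$ places, and run a second copy of $R_T$ on the first $T$ pages of the result. The shift consists of $\log T+1$ conditional shifts, one for each binary digit of $d$. By Lemma 3.3, it costs $\tilde O(Tpn)$ edges. Therefore
$$\mathrm{size}(R_{2T})\le2\,\mathrm{size}(R_T)+\tilde O(Tpn),$$
which gives $\mathrm{size}(R_{2r})=\tilde O(rpn)=\tilde O(b/p)$. Generating the pages fits in the same bound.

Summed over the blocks, Steps 3 and 4 cost $\tilde O(s'/p)$ edges. Together with Step 2, this proves the theorem. □

**Remark.** For layered programs of constant width, no sampling or lookup is needed. Take blocks of $p$ layers, and in Step 2 take the nodes in the first layer of each block as outputs. Then $m=O(s/p)$, $E=O(p)$ and $t=O(1)$. This gives the bound $\tilde O(s/p+np^2)$ deterministically.

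## 7. The Rate of Exchange Is Optimal

The counting argument below is standard. Vardi et al. (2022) use it for memorization.

**Theorem 7.1 (restatement of Theorem 3).** *Let $s\le2^n$ be sufficiently large and let $p\ge1$. Some function of $n$ variables has a formula and a branching program of size at most $s$, and has the following property. Every ReLU network for it, of any fan-in, whose weights have numerators and denominators of absolute value at most $2^p$, has $\Omega(s/(p+\log s))$ edges.*

*Proof.* Put $k=\lfloor\log(s/3)\rfloor$. Expanding one variable at a time gives each function of $x_1,\dots,x_k$ a formula with at most $3\cdot2^k-2$ leaves, and a decision tree with $2^k-1$ internal nodes. There are $2^{2^k}>2^{s/6}$ such functions.

In a network for one of them, we may set all other inputs to zero. If the network has at most $W\le s$ edges, it is then described by $O(W(p+\log s))$ bits. Distinct functions need distinct descriptions, so one of them requires $W=\Omega(s/(p+\log s))$. □

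For $s\le2^n$, the worst-case neuron count of $p$-bit networks is therefore $s/p$ up to polylogarithmic factors. This holds for formulas when $p\le(s/n)^{1/3}$, and for branching programs when $p\le(s/n^5)^{1/7}$.

## 8. Open Questions

1. How far does the rate $s/p$ extend? Networks with $W$ real weights have VC dimension $O(W^2)$ (Goldberg & Jerrum, 1995), so it cannot continue much beyond $p=\sqrt s$. For $n=s^{o(1)}$, the best size exponent lies between $1/2$ and $2/3$ for formulas, and between $1/2$ and $6/7$ for branching programs.

2. Can the landmarks be found in deterministic polynomial time? Does Theorem 2 extend to nondeterministic branching programs, where there is no single path to follow?

3. Is there a polynomial saving for all circuits? A network of size $W\le s$ with $\mathrm{poly}(s)$-bit integer weights can be evaluated by a boolean circuit of size $\mathrm{poly}(s)$ and depth $O(W\log s)$. A bound of $W=s^{1-\varepsilon}\mathrm{poly}(n)$ would thus give a general parallel speedup of circuits, which to our knowledge is open.
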